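\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}

\title{Uniformly Convergent Sampling Policy for Selecting Top-$m$ Alternatives: A Sharp Cube-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much simulation is needed to reach the optimal sampling ratios for selecting the top $m$ of $k$ normal alternatives. Existing policies are shown to reach these ratios in the limit, with the problem held fixed. We develop a sequential policy whose convergence is uniform in $k$, $m$, the means and the variances. Let $1/(2H)$ be the optimal large deviations rate. After any number $t\ge k$ of replications, the expected $\ell_1$ error of the sampling ratios is at most $C[(H\log k/t)^{1/3}+k/t]$, where $C$ is an absolute constant. The ratios also converge almost surely. For $2\le m\le k-2$, no policy can improve the exponent $1/3$, whereas the optimal exponent for selecting the best is $1/2$. The expected fraction of the rate lost by the policy is at most $C[(H\log k/t)^{1/2}+k/t]$, which is minimax optimal up to an absolute constant for all $k\ge3$. The analysis rests on a sharp, dimension-free H\"older estimate for the optimal ratios.
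\end{abstract}

\section{Introduction}\label{sec:intro}

When competing designs of a stochastic system can be evaluated only by simulation, the replications must be divided among them before it is known which designs are hard to tell apart. We consider the case in which the decision maker wants the $m$ alternatives with the largest means out of $k$ candidates. The best division of the budget depends on the unknown means, so a sampling policy has to learn it while spending the budget. Our objective is to determine how large the budget must be for this learning to succeed.

For $m=1$ this is the classical problem of ranking and selection (R\&S). \citet{gj} identify the static sampling ratios that maximize the large deviations rate of the probability of false selection (PFS). Almost sure convergence to these ratios has since become a standard meaning of asymptotic optimality for a sequential policy. See \citet{peng}, \citet{cr}, \citet{qy} and \citet{bja} for results of this kind.

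For top-$m$ selection, \citet{chen} and \citet{gao} derive allocation rules from approximations of the probability of correct selection. \citet{zpzz} obtain the large deviations rate of the PFS and two balance equations that the optimal ratios satisfy. They also propose a one-step look-ahead policy, AOAm. Their main theorem (Theorem 4 in the arXiv version) states that the ratios of AOAm converge almost surely to the optimal ones for normal alternatives with distinct means, provided that the balance equations have only one solution. \citet{you} show that the optimal ratios are always unique, but that the balance equations can have other solutions, so this proviso is a real restriction. Asymptotic optimality without it is available from general methods for pure exploration, which track plug-in solutions of the allocation problem or solve that problem online \citep{gk,dkm,wtp}, possibly in batches \citep{td}. More recently, \citet{gr} give a simple Bayesian rule whose posterior error exponent is at least half the optimum.

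A limit theorem for a fixed problem does not say when the limit sets in. The answer could deteriorate with the number of alternatives, with near ties that are irrelevant to the selection, or with unequal variances. The available nonasymptotic analyses \citep{dkm,wtp,bgk,pbc} concern the stopping time of a fixed-precision procedure, and their remainder terms depend on features of the problem other than the optimal rate. The result closest to ours is Theorem 14 of \citet{bgk}: for $m=1$ and a common variance, a relative error $\eps$ in the gaps changes the optimal ratios by $O(\eps)$, with an absolute constant. We are not aware of an earlier counterpart for general $m$. We will see that the linear bound is in fact false when $2\le m\le k-2$.

In this work, we strengthen the conclusion of \citet{zpzz} to a finite-budget guarantee that holds for all problems at once. This requires a new policy, because AOAm does not satisfy such a guarantee. Writing $1/(2H)$ for the optimal rate, our contributions are the following.
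\begin{itemize}
\item We prove that a relative error $\eps$ in the means, measured from the selection boundary, moves the optimal ratios by at most $C\eps^{2/3}$ in $\ell_1$. The constant is absolute and the exponent is sharp.
\item We give a policy whose ratios converge almost surely, with no assumption beyond a unique top-$m$ set, and have expected error at most $C[(H\log k/t)^{1/3}+k/t]$ at every budget $t\ge k$. The policy uses neither $H$ nor $t$.
\item We prove lower bounds for all policies. They show that the ratio error has the optimal order for each fixed $k\ge3$. They also show that the minimax loss of large deviations rate has order $\min\{1,(H\log k/t)^{1/2}+k/t\}$, which our policy attains.
\end{itemize}

Section~\ref{sec:form} states the problem, and Section~\ref{sec:policy} describes the policy. Section~\ref{sec:opt} contains the stability estimate, the main theorem and the lower bounds. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes. All proofs are given in the appendices.

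\section{Problem Formulation}\label{sec:form}

In this section, we define the optimal ratios and two measures of the distance to them. We then rewrite the allocation problem so that its constraints are linear. Throughout, $C$ and $c$ are positive absolute constants whose values may change from line to line, and $z_+=\max\{z,0\}$.

\subsection{Sampling Ratios and Their Losses}

Let $1\le m<k$. Alternative $\ell$ produces independent $N(\mu_\ell,\sigma_\ell^2)$ replications, independently of the other alternatives, and $\bar X_\ell(n)$ is the mean of the first $n$. As in \citet{zpzz}, the variances are known and positive. We rank the means as $\mu_{\langle1\rangle}\ge\cdots\ge\mu_{\langle k\rangle}$ and assume only that $\mu_{\langle m\rangle}>\mu_{\langle m+1\rangle}$. Let $I$ be the top-$m$ set, $J$ its complement, and $\Delta_{ij}=\mu_i-\mu_j$. The indices $i$ and $j$ range over $I$ and $J$, respectively.

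The large deviations rate of the PFS under static ratios $r$ is
\[
G(r)=G(r;\mu)=\min_{i,j}\frac{\Delta_{ij}^2}{2(\sigma_i^2/r_i+\sigma_j^2/r_j)}
\]
\citep[Section 4]{zpzz}. We use this formula for all $r\in[0,\infty)^k$, with $G(r)=0$ if a coordinate vanishes. The function $G$ is concave and homogeneous of degree one, and hence superadditive. Let $G^*$ be its maximum over probability vectors, let $r^*=r^*(\mu)$ be the maximizer, and define
\[
H=\frac1{2G^*},\qquad \eps_t=\sqrt{\frac{H\log k}{t}}.
\]
Ignoring integrality, $H$ is the smallest budget with which every gap $\Delta_{ij}$ can be made at least as large as its standard error.

A policy chooses each replication on the basis of the earlier ones, possibly with randomization. Let $N_\ell$ be the current number of replications of alternative $\ell$, let $\bar X$ be the current vector of sample means, and let $r^{(t)}=N/t$ after $t$ replications. The selected set consists of the $m$ largest sample means. Expectations are taken with $\mu$ fixed. We evaluate ratios by the two convex losses
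\[
\cL_1(r)=\|r-r^*\|_1,\qquad \cL_2(r)=1-G(r)/G^*.
\]

Define the selection boundary $b$ and the distances to it by
\[
b=\frac{\mu_{\langle m\rangle}+\mu_{\langle m+1\rangle}}2,\qquad a_\ell=|\mu_\ell-b|,\qquad h_\ell=\frac{\sigma_\ell^2}{a_\ell^2},
\]
so that $\Delta_{ij}=a_i+a_j$. A vector $x\in\R^k$ is \emph{$\eps$-close} to $\mu$ if $|x_\ell-\mu_\ell|\le\eps a_\ell$ for all $\ell$.

\subsection{A Program with Linear Constraints}

Taking the variances of the sample means as decision variables leads to
\begin{equation}\label{eq:P}
\min_{v>0}\ \sum_{\ell=1}^k\frac{\sigma_\ell^2}{v_\ell}\qquad\text{s.t.}\quad v_i+v_j\le(a_i+a_j)^2,\quad i\in I,\ j\in J.
\end{equation}
The next lemma collects elementary facts. The uniqueness of $r^*$ is due to \citet{you}.

\begin{lemma}\label{lem:basic}
Program \eqref{eq:P} has a unique solution $v$. Put $n_\ell=\sigma_\ell^2/v_\ell$ and $w_\ell=\sigma_\ell^2/v_\ell^2$.
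\begin{enumerate}
\item[(a)] The maximizer $r^*$ is unique, $H=\sum_\ell n_\ell$, and $r^*=n/H$.
\item[(b)] There is a matrix $\lambda\ge0$, supported on the binding constraints, with row sums $w_i$ and column sums $w_j$. Every such \emph{multiplier} satisfies $\sum_{i,j}\lambda_{ij}\Delta_{ij}^2=H$.
\item[(c)] We have $\sum_\ell h_\ell\le4H$, and $G(r)\le2r_\ell/h_\ell$ for all $r\ge0$ and all $\ell$.
\item[(d)] If $x$ is $\eps$-close to $\mu$ with $\eps<1$, then $(1-\eps)^2G(r)\le G(r;x)\le(1+\eps)^2G(r)$ for all $r$, and
\[
G(r^*(x))\ge\Big(\frac{1-\eps}{1+\eps}\Big)^2G^*\ge(1-4\eps)G^*.
\]
\end{enumerate}
\end{lemma}

\section{Dynamic Allocation Policy}\label{sec:policy}

By Lemma~\ref{lem:basic}(d), estimates of the distances $a_\ell$ that are correct within a constant factor already give a constant fraction of the optimal rate. Sampling at that rate then makes the estimates accurate. Our policy therefore screens the alternatives until the rough estimates appear reliable, and then commits to the plug-in ratios. It repeats these two steps each time the budget doubles. We call it the uniformly convergent allocation policy for top-$m$ selection (UCAm).

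The policy keeps a vector $Q$ of fractional credits. It starts with $Q=(1,\ldots,1)$ and one replication of each alternative. A \emph{round} adds a probability vector $p$ to $Q$ and runs the replications needed to restore $N_\ell=\lceil Q_\ell\rceil$ for all $\ell$. Rounds are grouped into \emph{stages} indexed by $B=k,2k,4k,\ldots$. Stage $B$ has $B$ rounds, so it raises the total credit from $B$ to $2B$.

Before a round of stage $B$, let $\hat b$ be the midpoint of the $m$th and $(m+1)$st largest sample means. Alternative $\ell$ is \emph{unresolved} if
\begin{equation}\label{eq:unres}
|\bar X_\ell-\hat b|\le6\rho_\ell(N_\ell),\qquad\text{where}\quad\rho_\ell(n)=2\sigma_\ell\sqrt{\frac{\log(4B/n)}{n}}.
\end{equation}
As long as some alternative is unresolved, the round is a \emph{screening round}, and $p$ puts all its mass on an unresolved alternative with the largest radius $\rho_\ell(N_\ell)$. The first time that none is unresolved, the sample means have a unique top-$m$ set. The policy then computes $p=r^*(\bar X)$ from \eqref{eq:P} and uses this vector in all remaining rounds of the stage. Appendix A.1 lists the steps.

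The components have precedents. Cumulative tracking of plug-in ratios comes from \citet{gk}, screening by confidence intervals from \citet{lucb}, and the logarithm of $B/n$ in the radius from \citet{ab}. Here that logarithm keeps the cost of screening free of any dependence on the scale of the gaps, as the following lemma shows. Define the event
\[
E_B=\big\{|\bar X_\ell(n)-\mu_\ell|\le\rho_\ell(n)+a_\ell/6\ \text{ for all $\ell$ and all }1\le n\le2B\big\}.
\]

\begin{lemma}\label{lem:screen}
There is an absolute constant $C_1\ge1$ with the following properties. For every stage $B$, $\Pr(E_B^c)\le C_1H/B$. If $\eps_B\le1/(2C_1)$ and $E_B$ occurs, then stage $B$ has at most $C_1B\eps_B$ screening rounds, and at its end $N_\ell\ge h_\ell B/(72H)$ for every $\ell$.
\end{lemma}

\section{Uniform Asymptotic Optimality}\label{sec:opt}

Lemma~\ref{lem:screen} controls the error of the sample means. To control the ratios, we must know how $r^*$ responds to that error. This is the main difficulty, because the binding constraints of \eqref{eq:P} change with the means.

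\subsection{Stability of the Optimal Sampling Ratios}

Fix $I$, $J$ and the variances, and regard \eqref{eq:P} as a program indexed by an arbitrary positive vector $a$. Parts (a) and (b) of Lemma~\ref{lem:basic} apply to every such vector. We write $r[a]$ for the optimal ratios, and use primes for quantities that belong to a second vector $a'$. Define
\begin{equation}\label{eq:omega}
\kappa=\begin{cases}\max_{i,j}\Delta_{ij}\big/\min_{i,j}\Delta_{ij},&2\le m\le k-2,\\ 1,&m\in\{1,k-1\},\end{cases}
\qquad\omega(\eps)=\min\{\eps^{2/3},\kappa\eps\}.
\end{equation}
A pair of linear orders on $I$ and $J$ \emph{sorts} $a$ if $a$ is nondecreasing along $I$ and nonincreasing along $J$.

\begin{lemma}\label{lem:chain}
For any pair of orders that sorts $a$, there is a multiplier whose support can be listed as $(i_1,j_1),\ldots,(i_M,j_M)$ with both coordinates nondecreasing in these orders. Every alternative appears in this chain.
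\end{lemma}

\begin{remark}
The proof is the classical exchange argument for transportation problems with the Monge property \citep{hoffman}. For $k=4$, $m=2$ and distinct means, it shows that the pairs $(\langle1\rangle,\langle4\rangle)$ and $(\langle2\rangle,\langle3\rangle)$ cannot both bind. Of the seven cases in Table 1 of \citet{zpzz}, only Cases 2, 3 and 6 can therefore occur under normal sampling.
\end{remark}

The next lemma reduces stability to the construction of one trial vector for the perturbed program. The trial vector need not be positive.

\begin{lemma}\label{lem:compare}
Let $\lambda$ be a multiplier for $a$, and let $s=\min\{\Delta_{ij}:\lambda_{ij}>0\}$. Let $\eta>0$, and let $a'>0$ satisfy $|a'_\ell-a_\ell|\le\eta a_\ell$ for all $\ell$. Suppose that $\hat v\in\R^k$ satisfies, for all $i$, $j$ and $\ell$,
\[
\hat v_i+\hat v_j\le(\Delta'_{ij})^2,\qquad|\hat v_\ell-v_\ell|\le\eta(v_\ell+s^2),\qquad
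\sum_{i,j}\lambda_{ij}\big[(\Delta'_{ij})^2-\hat v_i-\hat v_j\big]\le\eta^2H.
\]
Then $\|r[a']-r[a]\|_1\le28\eta$.
\end{lemma}

For a relative perturbation of size $\eps$, the obvious choice $\hat v=(1-\eps)^2v$ gives only $\eta$ of order $\eps^{1/2}$. We instead construct a vector that binds along the whole chain of Lemma~\ref{lem:chain}, and truncate it where it moves too far from $v$. Truncation at level $\eta s^2$ creates a total slack of order $\eps^2H/\eta$. Equating this with $\eta^2H$ produces the exponent $2/3$.

\begin{lemma}\label{lem:sorted}
Suppose that one pair of orders sorts both $a$ and $a'$, and that $|a'_\ell-a_\ell|\le\eps a_\ell$ for all $\ell$, where $0<\eps\le1/2$. Then $\|r[a']-r[a]\|_1\le812\,\omega(\eps)$.
\end{lemma}

A rounding argument removes the assumption of common orders.

\begin{theorem}\label{thm:stable}
There is an absolute constant $C$ such that, for all $k$, $m$, $\mu$ and $\sigma$, and every $x$ that is $\eps$-close to $\mu$ and has a unique top-$m$ set,
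\[
\|r^*(x)-r^*(\mu)\|_1\le C\min\{\eps^{2/3},\kappa\eps\}.
\]
\end{theorem}

Proposition~\ref{prop:ex} below shows that both terms of the minimum are sharp.

\subsection{Uniform Convergence of UCAm}

We now state the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $1\le m<k$, all positive variances, all means with $\mu_{\langle m\rangle}>\mu_{\langle m+1\rangle}$ and all $t\ge k$, UCAm satisfies
\begin{align}
\E\|r^{(t)}-r^*\|_1&\le C\left[\min\left\{\Big(\frac{H\log k}{t}\Big)^{1/3},\ \kappa\Big(\frac{H\log k}{t}\Big)^{1/2}\right\}+\frac kt\right],\label{eq:main1}\\
\E\left[1-\frac{G(r^{(t)})}{G^*}\right]&\le C\left[\Big(\frac{H\log k}{t}\Big)^{1/2}+\frac kt\right].\label{eq:main2}
\end{align}
Moreover, with probability one, $r^{(t)}\to r^*$ and the selected set equals $I$ for all large $t$.
\end{theorem}

\begin{remark}
The last assertion is the conclusion of Theorems 1 and 4 of \citet{zpzz}, obtained for UCAm without distinct means and without any assumption on the balance equations. The bounds add that the ratios are learned along every sequence of problems with $t/(k+H\log k)\to\infty$. Along such a sequence $k$ and $m$ may grow, means may merge, and the variances may separate without limit.
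\end{remark}

\begin{remark}
UCAm solves \eqref{eq:P} at most $1+\log_2(t/k)$ times during the first $t$ replications. Since $r^{(t)}\to r^*>0$, the radii in \eqref{eq:unres} tend to zero, so screening almost surely ceases. Each later stage is a single batch of replications that can be run in parallel.
\end{remark}

The guarantee carries over to the posterior criterion used by \citet{zpzz}. Under the uninformative prior, the means are a posteriori independent $N(\bar X_\ell,\sigma_\ell^2/N_\ell)$ variables. Let $\mathrm{PFS}_t$ be the posterior probability that the selected set is wrong.

\begin{corollary}\label{cor:post}
Under the conditions of Theorem~\ref{thm:main},
\[
\E\left(1-\frac{-\log\mathrm{PFS}_t}{tG^*}\right)_+\le C\Big(\eps_t+\frac kt\Big).
\]
\end{corollary}

\begin{remark}
These results concern the ratios and the posterior PFS. We make no claim that the frequentist PFS of UCAm decays at the rate $G^*$. Convergence of the ratios does not imply this, and can even preclude exponential decay \citep{lw}.
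\end{remark}

\subsection{Lower Bounds for Arbitrary Policies}

The following bounds hold even for policies that know the variances, the budget, and upper bounds on $H$ and $\kappa$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k\ge3$, $1\le m<k$, $t\ge k$, $\bar H>0$ and $\bar\kappa\ge3$, and put $\xi=(\bar H/t)^{1/2}$. For each statement below there are variances such that every policy satisfies the statement at some mean vector with $H\le\bar H$ and $\kappa\le\bar\kappa$.
\begin{enumerate}
\item[(a)] If $2\le m\le k-2$, then $\E\cL_1(r^{(t)})\ge c\min\{1,\ \min\{\xi^{2/3},\bar\kappa\xi\}+k/t\}$.
\item[(b)] For every $m$, $\E\cL_2(r^{(t)})\ge c\min\{1,\ \xi\sqrt{\log k}+k/t\}$.
\item[(c)] For every $m$, $\E\cL_1(r^{(t)})\ge c\min\{1,\ \xi+k/t\}$.
\item[(d)] If $k=2m$ and $t\le\bar H(\log m)/32$, then $\E\cL_1(r^{(t)})\ge c$.
\end{enumerate}
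\end{theorem}

\begin{remark}
By (b), the bound \eqref{eq:main2} is minimax optimal up to an absolute constant. By (a) and (c), the bound \eqref{eq:main1} is minimax optimal up to a factor $C\sqrt{\log k}$, and up to $C(\log k)^{1/3}$ when $2\le m\le k-2$ and $\kappa$ is unrestricted. In particular, the optimal exponent of $H/t$ is $1/3$ for $2\le m\le k-2$ and $1/2$ for $m\in\{1,k-1\}$. Part (d) shows that $\log k$ cannot be deleted from \eqref{eq:main1}. We have not determined the exact dependence of the minimax ratio error on $k$ when $t$ is much larger than $H\log k$.
\end{remark}

\section{Analytical Examples}\label{sec:ex}

In this section, we exhibit the source of the cube root and compare UCAm with AOAm. Some of our constructions contain \emph{quiet} alternatives, which share a small variance $\nu^2$. The other alternatives are called \emph{noisy}. The \emph{reduced program} is \eqref{eq:P} with $v_\ell=0$ for the quiet alternatives and with their terms removed from the objective.

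\begin{lemma}\label{lem:quiet}
Suppose that at least one alternative is noisy, and let $v^0$ solve the reduced program. As $\nu\to0$, $n_\ell\to\sigma_\ell^2/v^0_\ell$ for each noisy alternative and $n_\ell\to0$ for each quiet one.
\end{lemma}

\textit{Example 1: A distant alternative with a large variance.} Let $2\le m\le k-2$ and $A\ge2$. Three noisy alternatives have means $A$, $1$ and $-x$, and variances
\[
\sigma_1^2=2A^2,\qquad\sigma_2^2=\Big(\frac12+\frac1{2A}\Big)^2,\qquad\sigma_3^2=\Big(1+\frac1{A^2}\Big)\Big(\frac12+\frac1{16A^2}\Big)^2.
\]
There are also $m-2$ quiet alternatives with mean $1$ and $k-m-1$ quiet alternatives with mean $0$.

\begin{proposition}\label{prop:ex}
Let $0<\delta\le1/(32A^3)$. For all sufficiently small $\nu$, the two problems with $x=1/(4A)$ and $x=1/(4A)+\delta$ have $H\le4$ and $\kappa\le A+1$, and their optimal ratios are at least $A\delta/8$ apart in $\ell_1$.
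\end{proposition}

The distant alternative binds with two inferior alternatives at once. It thereby magnifies a change in the difference of their means by a factor of order $A$. This pattern persists while $x$ moves by an amount of order $A^{-3}$. Choosing $A$ of order $\delta^{-1/3}$ gives a change of order $\delta^{2/3}$ in the ratios.

\medskip
\textit{Example 2: Two nearly tied inferior alternatives.} With known variances and the uninformative prior, AOAm takes a fixed number $n_0$ of initial replications from each alternative. It then samples an alternative $\ell$ that maximizes $G(N+\mathbf e_\ell;\bar X)$, where $\mathbf e_\ell$ is the $\ell$th unit vector. Let $k=3$ and $m=1$, let all variances equal one, and let $\mu=(1,0,-1/t)$. Then $H\le6$, so both expected losses of UCAm at budget $t$ are $O(t^{-1/2})$.

\begin{proposition}\label{prop:aoam}
In Example 2, there is a constant $C(n_0)$ such that both expected losses of AOAm at budget $t$ are at least $(\log t)^{-C(n_0)}$ for all large $t$.
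\end{proposition}

After a poor start for the best alternative, AOAm spends its whole budget on the irrelevant near tie. A similar weakness of greedy top-two rules is discussed by \citet{jourdan}.

\section{Conclusions}\label{sec:con}

The optimal ratios for top-$m$ selection can be learned with a budget that depends on the problem only through $k$ and the optimal rate. UCAm does so with the best possible exponent, which is $1/3$ for $2\le m\le k-2$ and $1/2$ for selecting the best. Its loss of large deviations rate is minimax optimal up to an absolute constant. Our constants are not optimized, and we have not evaluated the policy numerically. The exact role of $\log k$ in the ratio error, and a uniform guarantee with unknown variances, are left for further study.

\section*{Appendices}

\subsection*{A.1. Algorithm}

UCAm takes $k$, $m$ and the variances as input. It may be interrupted after any number $t\ge k$ of replications, and it then selects the $m$ largest sample means.
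\begin{enumerate}
\item \textbf{Initialize.} Simulate each alternative once. Set $Q=(1,\ldots,1)$ and $B=k$.
\item \textbf{Screen.} While $\sum_\ell Q_\ell<2B$ and some alternative satisfies \eqref{eq:unres}, choose such an alternative $\ell$ with the largest $\rho_\ell(N_\ell)$. Add one to $Q_\ell$, simulate $\ell$ once, and update $\bar X$ and $\hat b$.
\item \textbf{Commit.} If $\sum_\ell Q_\ell<2B$, compute $p=r^*(\bar X)$ once. Until $\sum_\ell Q_\ell=2B$, add $p$ to $Q$ and simulate, in index order, each alternative with $N_\ell<Q_\ell$.
\item \textbf{Double.} Replace $B$ by $2B$ and return to Step 2.
\end{enumerate}

\subsection*{A.2. Proofs}

\subsubsection*{Proof of Lemma~\ref{lem:basic}}
The objective of \eqref{eq:P} is strictly convex and its feasible sublevel sets are compact. Hence there is a unique solution. Call its value $V$.

(a) If $r$ is a probability vector with $G(r)>0$, then $(2G(r)\sigma_\ell^2/r_\ell)_\ell$ is feasible and has value $1/(2G(r))$. Thus $G(r)\le1/(2V)$, and equality forces $r=n/V$. Conversely, feasibility of $v$ gives $G(n/V)\ge1/(2V)$.

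(b) The constraints are linear, so the Karush-Kuhn-Tucker (KKT) conditions hold and supply $\lambda$. Then $\sum\lambda_{ij}\Delta_{ij}^2=\sum\lambda_{ij}(v_i+v_j)=\sum w_\ell v_\ell=H$.

(c) Pair $\ell$ with the alternative nearest to $b$ on the opposite side. Their gap is at most $2a_\ell$. This gives $v_\ell\le4a_\ell^2$, that is, $h_\ell\le4n_\ell$. It also gives $G(r)\le2a_\ell^2r_\ell/\sigma_\ell^2$.

(d) The vector $x$ has top-$m$ set $I$, and $|x_i-x_j-\Delta_{ij}|\le\eps\Delta_{ij}$. This proves the first claim. The second follows from $G(r^*(x);x)\ge G(r^*;x)$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:screen}}
We first bound $\Pr(E_B^c)$ by peeling, as in \citet[Chapter 9]{ls}. Fix $\ell$, and put $S_n=n(\bar X_\ell(n)-\mu_\ell)/\sigma_\ell$ and $\delta=a_\ell/(6\sigma_\ell)$. Let $y\le2B$ be a power of two. A violation at some $n\in[y,2y)$ implies
\[
\max_{n\le2y}S_n^2\ge4y\log(2B/y)+y^2\delta^2.
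\]
By Doob's inequality, $\Pr(\max_{n\le2y}|S_n|\ge z)\le2e^{-z^2/(4y)}$, so this event has probability at most $(y/B)e^{-y\delta^2/4}$. The sum over $y$ is at most $(2/B)\int_0^\infty e^{-y\delta^2/4}\,dy=288h_\ell/B$. Lemma~\ref{lem:basic}(c) gives $\Pr(E_B^c)\le1152H/B$.

Assume $E_B$, and consider the state before any round of the stage. Let $\rho$ be the largest radius of an unresolved alternative, with $\rho=0$ if there is none. Put $e_\ell=|\bar X_\ell-\mu_\ell|$, $\gamma=|\hat b-b|$ and $a_{\min}=\min_\ell a_\ell$. Whether or not $\ell$ is unresolved,
\[
\rho_\ell(N_\ell)\le\rho+|\bar X_\ell-\hat b|/6\le\rho+(e_\ell+a_\ell+\gamma)/6.
\]
Together with $e_\ell\le\rho_\ell(N_\ell)+a_\ell/6$, this gives $e_\ell\le(6\rho+\gamma+2a_\ell)/5$. The two maps $y\mapsto y\pm(6\rho+\gamma+2|y-b|)/5$ are increasing, so the same bounds hold between the order statistics of $\bar X$ and those of $\mu$. Both $\mu_{\langle m\rangle}$ and $\mu_{\langle m+1\rangle}$ are at distance $a_{\min}$ from $b$. Hence $\gamma\le(6\rho+\gamma+2a_{\min})/5$, and therefore
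\begin{equation}\label{eq:screen}
\gamma\le(3\rho+a_{\min})/2,\qquad e_\ell\le(3\rho+a_\ell)/2\quad\text{for all }\ell.
\end{equation}

If a screening round chooses $\ell$, then $\rho_\ell(N_\ell)=\rho$ and
\[
a_\ell\le e_\ell+6\rho+\gamma\le(\rho+a_\ell/6)+6\rho+(3\rho+a_\ell)/2.
\]
Thus $a_\ell\le26\rho$, which means $N_\ell\le52^2h_\ell\log(4B/N_\ell)$. Suppose that $\eps_B\le1/2$, so that $H<B$. Then either $N_\ell\le H/k$ or $N_\ell\le52^2h_\ell\log(4kB/H)$. The values of $N_\ell$ in different screening rounds that choose $\ell$ are distinct positive integers. The number of screening rounds is therefore at most
\[
H+4\cdot52^2H\log(4kB/H)\le CB\eps_B,
\]
where we used $\log(4k)\le3\log k$ and $\log(B/H)\le\sqrt{B/H}$. Take $C_1$ to be the larger of this $C$ and $1152$.

If $\eps_B\le1/(2C_1)$, at least $B/2$ rounds use the committed vector $p$. It is computed when $\rho=0$, and then $\bar X$ is $\frac12$-close to $\mu$ by \eqref{eq:screen}. Lemma~\ref{lem:basic}(d) gives $G(p)\ge G^*/9$. By superadditivity, $G(Q)\ge BG^*/18=B/(36H)$ at the end of the stage. Lemma~\ref{lem:basic}(c) now gives $N_\ell\ge Q_\ell\ge h_\ell B/(72H)$. \qed

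\subsubsection*{Proof of Lemma~\ref{lem:chain}}
The multipliers form a compact set. Choose one that maximizes $\sum\lambda_{ij}\operatorname{rank}(i)\operatorname{rank}(j)$, where the ranks refer to the given orders. Suppose that $i$ precedes $\bar\imath$, that $j$ precedes $\bar\jmath$, and that $\lambda_{i\bar\jmath}$ and $\lambda_{\bar\imath j}$ are both positive. Then
\[
\Delta_{ij}^2+\Delta_{\bar\imath\bar\jmath}^2=\Delta_{i\bar\jmath}^2+\Delta_{\bar\imath j}^2+2(a_{\bar\imath}-a_i)(a_{\bar\jmath}-a_j)\le v_i+v_{\bar\jmath}+v_{\bar\imath}+v_j.
\]
By feasibility, both $(i,j)$ and $(\bar\imath,\bar\jmath)$ bind. Moving a small equal mass from $(i,\bar\jmath)$ and $(\bar\imath,j)$ to these two pairs gives a multiplier with a larger objective, a contradiction. The support is therefore a chain. It contains every alternative because $w_\ell>0$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:compare}}
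We may assume $\eta\le1/4$, since the distance is at most two. Let $u=v'-\hat v$ and
\[
g(z)=\operatorname{sign}(z)\,(|z|-\eta s^2)_+.
\]
The function $g$ is odd, nondecreasing and 1-Lipschitz. Put $R_{ij}=(\Delta'_{ij})^2-\hat v_i-\hat v_j\ge0$. For every pair, $u_i+u_j\le R_{ij}$, and hence $g(u_i)+g(u_j)\le R_{ij}$. On the support of a multiplier $\lambda'$ for $a'$, we have $u_i+u_j=R_{ij}\ge0$, and hence $g(u_i)+g(u_j)\ge0$. Summing these inequalities against $\lambda$ and $\lambda'$, respectively, gives
\[
\sum_\ell(w_\ell-w'_\ell)g(u_\ell)\le\eta^2H.
\]
Set $x_\ell=v'_\ell/v_\ell-1$, $y_\ell=g(u_\ell)/v_\ell$ and $f(x)=1-(1+x)^{-2}$. The last inequality becomes
\begin{equation}\label{eq:fxy}
\sum_\ell n_\ell f(x_\ell)y_\ell\le\eta^2H.
\end{equation}
Since $|v_\ell x_\ell-u_\ell|\le\eta(v_\ell+s^2)$, we have
\begin{equation}\label{eq:xy}
y_\ell>0\Rightarrow x_\ell\ge y_\ell-\eta,\qquad y_\ell<0\Rightarrow x_\ell\le y_\ell+\eta,\qquad x_\ell\le(y_\ell)_++\eta+2\eta s^2/v_\ell.
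\end{equation}

A term of \eqref{eq:fxy} is negative only if $x_\ell$ and $y_\ell$ have opposite signs. In that case $|x_\ell|,|y_\ell|\le\eta$ by \eqref{eq:xy}. As $|f(x)|\le4|x|$ for $|x|\le1/4$, every term is at least $-4\eta^2n_\ell$. If $y_\ell\ge2\eta$, then $x_\ell\ge\eta$ and $f(x_\ell)\ge f(\eta)\ge\eta$. Thus \eqref{eq:fxy} yields $\sum_{\ell:y_\ell\ge2\eta}n_\ell y_\ell\le5\eta H$, and so $\sum_\ell n_\ell(y_\ell)_+\le7\eta H$.

Lemma~\ref{lem:basic}(b) gives $\sum_\ell w_\ell=2\sum\lambda_{ij}\le2H/s^2$. Using $n'_\ell=n_\ell/(1+x_\ell)$ and the last part of \eqref{eq:xy},
\[
\sum_\ell(n_\ell-n'_\ell)_+\le\sum_\ell n_\ell(x_\ell)_+\le7\eta H+\eta H+4\eta H=12\eta H.
\]
Finally, $(1-\eta)^2v$ is feasible for $a'$, so $H'\le H/(1-\eta)^2$. Therefore
\[
\|r[a]-r[a']\|_1=2\sum_\ell\Big(\frac{n_\ell}H-\frac{n'_\ell}{H'}\Big)_+\le\frac2H\sum_\ell\big[(n_\ell-n'_\ell)_++2\eta n_\ell\big]\le28\eta.\tag*{\qed}
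\]

\subsubsection*{Proof of Lemma~\ref{lem:sorted}}
Take the multiplier and chain of Lemma~\ref{lem:chain} for the common orders. Put $\alpha_q=a_{i_q}$, $\beta_q=a_{j_q}$ and $D_q=\alpha_q+\beta_q$, and define $\alpha'_q,\beta'_q$ from $a'$ along the same chain. The sequences $\alpha,\alpha'$ are nondecreasing, and $\beta,\beta'$ are nonincreasing. Let $o$ be an index with $D_o=s=\min_qD_q$. In the variables $\phi_\ell=(v_\ell-a_\ell^2)/2$, the constraints read $\phi_i+\phi_j\le a_ia_j$, with equality on the chain.

\emph{Step 1: The size of $\phi$.} The constraints for $(i_{q+1},j_q)$ and $(i_q,j_{q+1})$ give
\[
(\alpha_{q+1}-\alpha_q)\beta_{q+1}\le\phi_{i_{q+1}}-\phi_{i_q}\le(\alpha_{q+1}-\alpha_q)\beta_q.
\]
Hence there are $\tau_q\in[0,1]$ such that
\begin{equation}\label{eq:incr}
\phi_{i_{q+1}}-\phi_{i_q}=(\alpha_{q+1}-\alpha_q)\bar\beta_q,\qquad\bar\beta_q=\tau_q\beta_q+(1-\tau_q)\beta_{q+1}.
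\end{equation}
Both $v_{i_o}$ and $\alpha_o^2$ lie in $[0,s^2]$, so $|\phi_{i_o}|\le s^2/2$. For $q\ge o$, \eqref{eq:incr} gives $\phi_{i_o}\le\phi_{i_q}\le\phi_{i_o}+s\alpha_q$. For $q\le o$, it gives $\phi_{i_q}\le\phi_{i_o}$, while $\phi_{i_q}\ge-\alpha_q^2/2\ge-s^2/2$. Exchanging $I$ and $J$ and reversing the chain gives the same bounds on $J$. Thus, for every $\ell$,
\begin{equation}\label{eq:phi}
-s^2/2\le\phi_\ell\le s^2/2+sa_\ell,\qquad\text{and in particular}\quad a_\ell^2\le v_\ell+s^2.
\end{equation}

\emph{Step 2: A vector that binds along the chain for $a'$.} With the same weights $\tau_q$, put $\bar\beta'_q=\tau_q\beta'_q+(1-\tau_q)\beta'_{q+1}$, and define
\[
\tilde\phi_{i_o}=\phi_{i_o},\qquad\tilde\phi_{i_{q+1}}-\tilde\phi_{i_q}=(\alpha'_{q+1}-\alpha'_q)\bar\beta'_q,\qquad\tilde\phi_{j_q}=\alpha'_q\beta'_q-\tilde\phi_{i_q}.
\]
These definitions are consistent. Indeed, the occurrences of an alternative in the chain are consecutive, and the formulas assign the same value twice when $i_{q+1}=i_q$ or $j_{q+1}=j_q$. We have $\bar\beta'_l\le\beta'_q$ for $l\ge q$ and $\bar\beta'_l\ge\beta'_q$ for $l<q$. It follows that $\tilde\phi_{i_p}-\tilde\phi_{i_q}\le(\alpha'_p-\alpha'_q)\beta'_q$ for all indices $p$ and $q$. Hence $\tilde\phi_i+\tilde\phi_j\le a'_ia'_j$ for all pairs, with equality on the chain.

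Let $d_l=\alpha'_l-\alpha_l$. For $q<p$,
\[
(\tilde\phi_{i_p}-\phi_{i_p})-(\tilde\phi_{i_q}-\phi_{i_q})=\sum_{l=q}^{p-1}(\alpha'_{l+1}-\alpha'_l)(\bar\beta'_l-\bar\beta_l)+\sum_{l=q}^{p-1}(d_{l+1}-d_l)\bar\beta_l.
\]
The first sum has absolute value at most $\eps\beta_q\alpha'_p\le2\eps\alpha_p\beta_q$. Summation by parts turns the second into
\[
d_p\bar\beta_{p-1}-d_q\bar\beta_q+\sum_{l=q+1}^{p-1}d_l(\bar\beta_{l-1}-\bar\beta_l).
\]
This also has absolute value at most $2\eps\alpha_p\beta_q$, because $|d_l|\le\eps\alpha_p$ and $\bar\beta$ is nonincreasing. Taking one of $p,q$ equal to $o$ yields $|\tilde\phi_{i_q}-\phi_{i_q}|\le4\eps sD_q$ for all $q$. Monotonicity also gives $\min\{\alpha_q,\beta_q\}\le s$, so $|\alpha'_q\beta'_q-\alpha_q\beta_q|\le3\eps\alpha_q\beta_q\le3\eps sD_q$. Therefore
\begin{equation}\label{eq:tilde}
|\tilde\phi_\ell-\phi_\ell|\le7\eps sD_q,\qquad\ell\in\{i_q,j_q\}.
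\end{equation}

\emph{Step 3: Truncation.} The vector $\phi^0=(1-\eps)^2\phi$ also satisfies $\phi^0_i+\phi^0_j\le a'_ia'_j$. By \eqref{eq:phi}, $|\phi^0_\ell-\phi_\ell|\le\eps s^2+2\eps sa_\ell$. With \eqref{eq:tilde}, the difference $z=\tilde\phi-\phi^0$ satisfies $|z_\ell|\le10\eps sD_q$ for $\ell\in\{i_q,j_q\}$.

For $\theta>0$, let $T$ be the projection of $\R$ onto $[-\theta s^2,\theta s^2]$, and set
\[
\hat\phi_\ell=\phi^0_\ell+T(z_\ell),\qquad\hat v_\ell=(a'_\ell)^2+2\hat\phi_\ell.
\]
Since $T$ is odd, nondecreasing and 1-Lipschitz, $T(z_i)+T(z_j)\le(z_i+z_j)_+$. Thus
\[
\hat\phi_i+\hat\phi_j\le\max\{\phi^0_i+\phi^0_j,\ \tilde\phi_i+\tilde\phi_j\}\le a'_ia'_j,
\]
which is the first condition of Lemma~\ref{lem:compare}. Next, by \eqref{eq:phi},
\[
|\hat v_\ell-v_\ell|\le3\eps a_\ell^2+2\eps s^2+4\eps sa_\ell+2\theta s^2\le5\eps a_\ell^2+(4\eps+2\theta)s^2\le(9\eps+2\theta)(v_\ell+s^2).
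\]
Since $\tilde\phi$ binds on the chain, the slack of $\hat v$ at $(i_q,j_q)$ is
\begin{equation}\label{eq:slack}
2\sum_{\ell\in\{i_q,j_q\}}\big(z_\ell-T(z_\ell)\big)\le4(10\eps sD_q-\theta s^2)_+\le\frac{100\eps^2D_q^2}{\theta},
\end{equation}
where we used $(x-y)_+\le x^2/(4y)$ for $y>0$. By Lemma~\ref{lem:basic}(b), the $\lambda$-weighted slack is at most $100\eps^2H/\theta$.

With $\theta=\eps^{2/3}$, Lemma~\ref{lem:compare} applies with $\eta=11\eps^{2/3}$. If $2\le m\le k-2$, then $D_q\le\kappa s$. The choice $\theta=10\kappa\eps$ then makes the middle expression in \eqref{eq:slack} vanish, and the lemma applies with $\eta=29\kappa\eps$.

If $m=1$, use $\hat v_\ell=(a'_\ell)^2+2\tilde\phi_\ell$, which has no slack on the chain. The single top alternative has $\tilde\phi_i=\phi_i$ and $a_i\le s$, so $|\tilde\phi_j-\phi_j|\le3\eps sa_j$. Hence $|\hat v_\ell-v_\ell|\le3\eps a_\ell^2+6\eps sa_\ell\le9\eps(v_\ell+s^2)$, and Lemma~\ref{lem:compare} applies with $\eta=9\eps$. The case $m=k-1$ is symmetric. In every case the distance is at most $28\cdot29\,\omega(\eps)$. \qed

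\subsubsection*{Proof of Theorem~\ref{thm:stable}}
We may assume $0<\eps\le1/8$. Then $b$ also separates the top-$m$ set of $x$, and $r^*(x)=r[a']$ with $a'_\ell=|x_\ell-b|$. With $\delta=2\eps$, we have $|\log a'_\ell-\log a_\ell|\le\delta$.

For $e\in\{0,1\}$, partition $\R$ into the intervals $[(2l+e)\delta,(2l+2+e)\delta)$, $l\in\mathbb Z$. Let $R_e$ replace each coordinate of a positive vector by the exponential of the midpoint of the interval that contains its logarithm. Two numbers at distance at most $\delta$ share an interval in at least one of the partitions. Put $a''_\ell=a'_\ell$ if $(R_0a)_\ell=(R_0a')_\ell$, and $a''_\ell=a_\ell$ otherwise. Then $R_0a=R_0a''$ and $R_1a''=R_1a'$. Consider the sequence
\[
a,\quad R_0a,\quad a'',\quad R_1a',\quad a'.
\]
Of any two consecutive vectors, one is the image of the other under a nondecreasing map applied to each coordinate. They are therefore sorted by a common pair of orders. Their coordinates differ by a relative amount of at most $\exp(\delta)-1\le4\eps\le1/2$. The coordinates of all five vectors are within a factor $\exp(1/2)$ of those of $a$, so each vector has a value of $\kappa$ at most three times that of $a$. Four applications of Lemma~\ref{lem:sorted} complete the proof. \qed

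\subsubsection*{Proof of Theorem~\ref{thm:main}}
We treat both losses together. Let $(\cL,\psi)$ be either $(\cL_1,\omega)$ or $(\cL_2,\eps\mapsto\eps)$. The loss $\cL$ is convex with values in $[0,2]$. The function $\psi$ is increasing and concave, $\psi(0)=0$, and $\psi(\eps)\ge\eps$ on $[0,1]$. In particular, $\psi(y\eps)\le y\psi(\eps)$ for $y\ge1$. By Theorem~\ref{thm:stable} and Lemma~\ref{lem:basic}(d), $\cL(r^*(x))\le C\psi(\eps)$ whenever $x$ is $\eps$-close to $\mu$ and has a unique top-$m$ set.

Define
\[
Z_B=\max_\ell\ \sup_{n\ge h_\ell B/(72H)}\frac{|\bar X_\ell(n)-\mu_\ell|}{a_\ell}.
\]
For a standard normal random walk $S_n$ and real $y,z>0$, the maximal inequality for the martingales $\exp(\pm zS_n-nz^2/2)$ gives $\Pr(\sup_{n\ge y}|S_n|/n>z)\le2e^{-yz^2/2}$. Hence
\begin{equation}\label{eq:Z}
\Pr(Z_B>z)\le2k\exp\Big(-\frac{Bz^2}{144H}\Big),\qquad\E Z_B\le\Big(\frac{144H(1+\log2k)}B\Big)^{1/2}\le C\eps_B.
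\end{equation}

Let $\bar\cL_B$ be the average of $\cL(p)$ over the rounds of stage $B$. Suppose that $\eps_B\le1/(2C_1)$. On $E_B$, Lemma~\ref{lem:screen} shows that $\bar X$ is $Z_B$-close to $\mu$ at all times from the end of stage $B$ onward. On $E_{2B}$, at most a fraction $C_1\eps_{2B}$ of the rounds of stage $2B$ are screening rounds. Thus
\begin{equation}\label{eq:stage}
\bar\cL_{2B}\le2\cdot\mathbf 1\{E_B^c\cup E_{2B}^c\}+2C_1\eps_{2B}+C\psi(Z_B).
\end{equation}
Lemma~\ref{lem:screen}, \eqref{eq:Z} and Jensen's inequality give $\E\bar\cL_{2B}\le C\psi(\eps_B)$. The same bound holds when $\eps_B>1/(2C_1)$, because then $\psi(\eps_B)\ge1/(2C_1)$.

Rounding up adds at most $k$ to the total credit. After $t$ replications, the policy has therefore completed all rounds up to total credit $\max\{k,t-k\}$. So $N$ is the sum of the vectors $p$ of these rounds and a nonnegative vector of total mass at most $2k$. Using convexity, and bounding the loss in each round of the first stage by two, we obtain
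\begin{equation}\label{eq:sum}
\cL(r^{(t)})\le\frac{6k}t+\sum_{B:\,2B\le t}\frac{2B}t\,\bar\cL_{2B}.
\end{equation}
Here $B$ runs over the stage indices. We have $\psi(\eps_B)\le\sqrt{t/B}\,\psi(\eps_t)$ and $\sum_{B\le t}\sqrt{B/t}\le C$. Taking expectations in \eqref{eq:sum} proves \eqref{eq:main1} and \eqref{eq:main2}.

Finally, $\sum_B\Pr(E_B^c)<\infty$, and $Z_B\to0$ almost surely by the strong law of large numbers. The Borel--Cantelli lemma and \eqref{eq:stage} give $\bar\cL_{2B}\to0$ almost surely. Then \eqref{eq:sum} gives $r^{(t)}\to r^*$. As $r^*>0$, every alternative is sampled infinitely often, and the selected set is eventually $I$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:post}}
A union bound and the normal tail bound give $\mathrm{PFS}_t\le k^2\exp(-tG(r^{(t)};\bar X))$. The variable in the corollary is at most one, so we may assume $t\ge3k$. Let $B$ be the largest stage index with $2B\le t-k$. Then $B\ge t/6$, so we may also assume $\eps_B\le1/(2C_1)$. On $E_B$, the sample means at time $t$ are $Z_B$-close to $\mu$, and hence $G(r^{(t)};\bar X)\ge(1-2Z_B)G(r^{(t)})$. Since $2\log k/(tG^*)=4\eps_t^2$, the variable is at most
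\[
\cL_2(r^{(t)})+2Z_B+4\eps_t^2+\mathbf 1\{E_B^c\}.
\]
Now apply \eqref{eq:main2}, \eqref{eq:Z} and Lemma~\ref{lem:screen}. \qed

\subsubsection*{Proof of Theorem~\ref{thm:lower}}
We use Lemma~\ref{lem:quiet} and Proposition~\ref{prop:ex}, whose proofs below do not depend on this theorem. We also use Le Cam's two-point argument. Suppose that two problems have the same variances, and that their means differ by at most $\delta$, only on alternatives with variance at least $\sigma^2$. By the chain rule, the Kullback--Leibler divergence between the laws of the history is at most $t\delta^2/(2\sigma^2)$. If this is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. On one of the two problems, $\E\cL_1(r^{(t)})$ is then at least a quarter of the $\ell_1$ distance between their optimal ratios.

Since a sum of two terms is at most twice the larger, the term $k/t$ may be treated separately.

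\emph{The term $k/t$.} Let the means be $1$ on $I$ and $0$ on $J$. Put $r_\ell=1/(4t)$ for $\ell<k$ and $r_k=1-(k-1)/(4t)$. Let $v_\ell$ be the total $r$-mass of the set, $I$ or $J$, that contains $\ell$, and take $\sigma_\ell^2=\bar Hr_\ell v_\ell$. All constraints of \eqref{eq:P} bind at $v$, and $w$ sums to $\bar H$ on each of $I$ and $J$. Thus $\lambda_{ij}=w_iw_j/\bar H$ verifies the KKT conditions, so $r^*=r$ and $H=\bar H$.

Put $y=(k-1)/t$. As the counts are integers, $\cL_1(r^{(t)})\ge y/4$. If some alternative is never sampled, then $\cL_2(r^{(t)})=1$. Otherwise $N_k/t\le1-y$, and
\[
\frac{G(r^{(t)})}{G^*}\le\frac{HN_k}{t\sigma_k^2}\le\frac{1-y}{r_k^2}\le\frac{1-y}{1-y/2}\le1-\frac y2.
\]

\emph{Part (a).} Let $\xi_0=\min\{\xi,1/8\}$, $\delta=\xi_0/32$ and $A=\min\{\bar\kappa-1,\xi_0^{-1/3}\}$. Then $A\ge2$ and $\delta\le1/(32A^3)$. Take the two problems of Proposition~\ref{prop:ex}, and multiply all variances by $\bar H/4$. The optimal ratios are unchanged, $H\le\bar H$, $\kappa\le\bar\kappa$ and $\sigma_3^2\ge\bar H/16$. The divergence is at most $8\delta^2/\xi^2<1/2$. The expected loss on one of the problems is thus at least $A\delta/32\ge c\min\{1,\xi^{2/3},\bar\kappa\xi\}$.

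\emph{Part (b).} By negating the means if necessary, assume $k-m\ge k/2$. Put $P=\lfloor(k-m)/2\rfloor$, so that $P\ge1$ and $k\le6P$. Let
\[
\delta=\min\{1,\xi\sqrt{\log k}/16\},\qquad\gamma=1-(1+\delta)^{-2}\ge3\delta/4.
\]
The top alternatives are quiet with mean $0$. There are $P$ pairs of noisy inferior alternatives with variance $\sigma^2=\bar H/(3P)$. In each pair, an independent fair coin decides which member is \emph{near}, with mean $-1$, and which is \emph{far}, with mean $-1-\delta$. A leftover alternative is quiet with mean $-1$. Then $\kappa\le2$. By Lemma~\ref{lem:quiet}, for small $\nu$ and every outcome of the coins,
\[
H\le(1+\gamma/16)(2-\gamma)P\sigma^2\le\bar H.
\]

Put $\zeta=(1-\gamma/8)t/((2-\gamma)P)$, and let $U$ be the set of noisy alternatives with $N_j<\zeta$ at time $t$. Suppose that $\cL_2(r^{(t)})\le\gamma/16$. For each noisy $j$ we have $G(r^{(t)})/G^*\le HN_j\mu_j^2/(t\sigma^2)$. So near alternatives have $N_j\ge\zeta$, and far alternatives have $N_j\ge(1-\gamma)\zeta$. Hence $U$ contains only far alternatives, and
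\[
t\ge(2-\gamma)P\zeta+(P-|U|)\gamma\zeta.
\]
This gives $P-|U|\le t/(8\zeta)\le2P/7$. Thus $\cL_2(r^{(t)})\le\gamma/16$ implies the event
\[
F=\{|U|\ge P/2\text{ and every member of $U$ is far}\}.
\]

We show that $F$ fails with probability at least $c$. The likelihood factorizes over the pairs, so the coins are independent given the history. Let $\Lambda_q$ be the log-likelihood ratio of the true against the opposite assignment in pair $q$. The posterior log-odds of that coin have absolute value $|\Lambda_q|$. Each replication in the pair adds to $\Lambda_q$ a drift $\delta^2/(2\sigma^2)$ and a martingale increment of variance $\delta^2/\sigma^2$. With $K=t\delta^2/(2P\sigma^2)\le3(\log k)/512$, the Cauchy--Schwarz inequality and $\log k\ge1$ give
\[
\E\sum_q|\Lambda_q|\le P\big(K+\sqrt{2K}\big)\le P(\log k)/8.
\]
By Markov's inequality, with probability at least $1/2$, at most $P/4$ pairs have $|\Lambda_q|>\log k$. Fix a history with this property. The posterior probability of $F$ is zero unless $U$ meets at least $P/2$ pairs. In that case at least $P/4$ of those pairs have $|\Lambda_q|\le\log k$. In each of them, independently, a member of $U$ is near with probability at least $1/(1+k)\ge1/(7P)$. So the posterior probability of $F$ is at most $e^{-1/28}$.

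Averaged over the coins, the expected loss is therefore at least $(\gamma/32)(1-e^{-1/28})\ge c\delta$. Some outcome of the coins attains this bound.

\emph{Part (c).} Use the construction of (b) with a single noisy pair, $\sigma^2=\bar H/3$ and $\delta=\min\{1,\xi\}/2$. All other inferior alternatives are quiet with mean $-1$. As $\nu\to0$, the distance between the optimal ratios of the two assignments tends to $2\gamma/(2-\gamma)>\gamma$. The divergence is at most $3/8$. The two-point argument gives an expected loss of at least $\gamma/4\ge c\min\{1,\xi\}$.

\emph{Part (d).} We compare two mixtures through an intermediate law that alters a stream of replications after a fixed number of draws, in the manner of \citet{sjr}. One alternative is quiet with mean $0$. The other $2m-1$ have variance $\sigma^2=\bar H/(2m)$. Choose a uniformly random set $S$ of $m-1$ noisy alternatives, and a uniformly random noisy alternative $\ell\notin S$. Under $\mathbb P_0$, the noisy means are $1$ on $S$ and $-1$ elsewhere. Under $\mathbb P_1$, they are $1$ on $S\cup\{\ell\}$ and $-1$ elsewhere.

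In either case, $m$ noisy alternatives lie on the opposite side of the selection boundary from the quiet one. The reduced program has the constraints $v\le1$ for these alternatives and $v_i+v_j\le4$ for noisy pairs. Its solution is $v=1$ for these $m$ alternatives and $v=3$ for the other $m-1$, because $m/v+(m-1)/(4-v)$ decreases on $(0,1]$. Thus $\kappa=2$, and $H\le\bar H$ for small $\nu$. As $\nu\to0$, the $r^*$-mass of $S$ tends to $(m-1)/(4m-1)<1/4$ under $\mathbb P_0$, and to $3(m-1)/(4m-1)\ge3/7$ under $\mathbb P_1$.

Let $d=\lfloor\sigma^2(\log m)/4\rfloor$. Define $\widetilde{\mathbb P}$ as $\mathbb P_1$, except that the mean of $\ell$ changes to $-1$ after its first $d$ replications. We compare the laws of the pair consisting of $S$ and the history. Under $\mathbb P_1$, given the history and the set $S\cup\{\ell\}$, the index $\ell$ is uniform on that set. Hence $\E_1N_\ell\le t/m$, and the natural coupling gives
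\[
\mathrm{TV}(\mathbb P_1,\widetilde{\mathbb P})\le\mathbb P_1(N_\ell\ge d+1)\le\frac{8t}{\bar H\log m}\le\frac14.
\]
Given $S$, the likelihood ratio of the complete streams under $\widetilde{\mathbb P}$ against $\mathbb P_0$ is an average of $m$ independent variables with mean one and second moment $e^{4d/\sigma^2}\le m$. Its variance is at most one, so $\mathrm{TV}(\widetilde{\mathbb P},\mathbb P_0)\le1/2$.

Consider the test that compares the $r^{(t)}$-mass of $S$ with $1/3$. Its two error probabilities sum to at least $1/4$. For small $\nu$, either error implies $\cL_1(r^{(t)})\ge1/12$. Some mean vector therefore has expected loss at least $1/96$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:quiet}}
Let $H^0$ be the value of the reduced program. For $\nu<1$, assign $(1-\nu)v^0_\ell$ to the noisy alternatives and $\nu\min_{i,j}\Delta_{ij}^2/2$ to the quiet ones. This vector is feasible for \eqref{eq:P}, so $H\le H^0+O(\nu)$. Conversely, the noisy part of the solution of \eqref{eq:P} is feasible for the reduced program. Its reduced objective therefore tends to $H^0$, and the quiet terms tend to zero. The reduced program has compact sublevel sets and a unique solution, so the noisy part converges to $v^0$. \qed

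\subsubsection*{Proof of Proposition~\ref{prop:ex}}
After redundant constraints are removed, the reduced program has the constraints
\[
v_1\le A^2,\qquad v_2\le1,\qquad v_1+v_3\le(A+x)^2,\qquad v_2+v_3\le(1+x)^2.
\]
Consider $v_1=A^2$, $v_2=1-2(A-1)x$ and $v_3=2Ax+x^2$. This vector is feasible, and all constraints but the second bind. By the KKT conditions it is optimal if $0\le w_3-w_2\le w_1=2A^{-2}$.

At $x=1/(4A)$ we have $v_2=\frac12+\frac1{2A}$ and $v_3=\frac12+\frac1{16A^2}$, so $w_2=1$ and $w_3=1+A^{-2}$. When $x$ increases by $\delta$, $v_2$ decreases by at most $2A\delta$, and $v_3$ increases by an amount between $2A\delta$ and $3A\delta$. As $A\delta\le1/128$, the new values satisfy
\[
1\le w_2\le1+16A\delta,\qquad1+A^{-2}-15A\delta\le w_3\le1+A^{-2}.
\]
Since $31A\delta\le A^{-2}$, the vector is optimal for both values of $x$.

In both reduced problems $n_1=2$ and $n_2,n_3<0.8$, so the value is below $4$. From the first problem to the second, $n_2$ increases. Also $n_3$ decreases by at least $A\delta$, because initially $n_3\ge1/2$ and finally $v_3\le1$. The ratio $n_3/(n_1+n_2+n_3)$ therefore decreases by at least $2A\delta/4^2$, and the two ratio vectors are at least $A\delta/4$ apart in $\ell_1$. Lemma~\ref{lem:quiet} gives the claims about $H$ and the ratios. Finally, $\kappa=A+x\le A+1$. \qed

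\subsubsection*{Proof of Proposition~\ref{prop:aoam}}
The vector $v=(\frac12,\frac12,\frac12)$ is feasible, so $H\le6$. The optimal $v_1$ is at most one, so $r^*_1\ge1/6$. Put $R=2\sqrt{\log\log t}$. By the law of the iterated logarithm, the event
\[
\{|\bar X_\ell(n)|\le R/\sqrt n\ \text{ for }\ell=2,3\text{ and all }n\le t\}
\]
has probability at least $1/2$ for large $t$. The independent event $\{\bar X_1(n_0)<-3R\}$ has probability at least $(\log t)^{-C(n_0)}$ by the normal tail estimate.

Assume both events, and suppose that $N_1=n_0$. The largest sample mean then belongs to alternative $2$ or $3$. The squared standardized difference between alternatives $2$ and $3$ is at most $2R^2$, and it is almost surely positive. That between the leader and alternative $1$ exceeds $2R^2$. Adding one to $N_1$ thus leaves $G(N;\bar X)$ unchanged, whereas adding one to the count of the leader strictly increases it. By induction, $N_1=n_0$ at time $t$. On these events $\cL_1(r^{(t)})\ge1/6-n_0/t$ and $\cL_2(r^{(t)})\ge1-6n_0/t$. Enlarging $C(n_0)$ completes the proof. \qed

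\end{document}
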